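# Convergence of the Sample Score in One Convexity Step

Claude

*Autonomous unpublished manuscript*

## Abstract

The sample score of Zawadzki and Lahaie lets a forecaster report a finite set of points in place of a density. Their main theorem says that a report of $m$ independent draws from the forecaster's belief is exponentially unlikely to lose more than $\epsilon$ in expected score. In this paper, we give a short, self-contained proof. For a positive definite kernel bounded by $\kappa$ we obtain the bound $2\exp(-m\epsilon/\kappa)$, which has twice the exponent of the original statement. The argument is Hoeffding's proof for real random variables with $\cosh\|\cdot\|$ in place of the exponential, and it needs neither McDiarmid's inequality nor an estimate of the expected deviation. We also show that the original statement, which is printed without a leading factor of 2, is false in general when $m\epsilon/\kappa<1/2$ and holds as printed when $m\epsilon/\kappa\ge 0.72$.

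## Introduction

A proper scoring rule pays a forecaster in such a way that an honest report maximizes the expected payment. Over a continuous outcome space the honest report may have no finite description. Zawadzki and Lahaie (2015) therefore ask the agent for a finite sample and score it with a kernel. Their incentive guarantees for sampling rest on one convergence theorem, which bounds the expected score that an agent gives up by reporting $m$ independent draws from its belief.

In this paper we simplify the proof of that theorem. Let $\kappa$ bound the kernel and write $u=m\epsilon/\kappa$. The source contains three bounds on the probability of giving up more than $\epsilon$:

- Its Theorem 1 is printed with $e^{-u/2}$.
- Its Theorem 2 and Corollary 1 invoke that theorem with $2e^{-u/2}$.
- Its Lemma 2, from which Theorem 1 is deduced and whose proof is only sketched, is equivalent to $2e^{-u}$.

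We prove the third bound. It implies the second for all $u$, and the first whenever $e^{-u/2}\le 1/2$. The first needs some restriction, because it is false for $u<1/2$.

The simplest earlier proof that we know completes the route sketched in the source. One checks that the distance between the empirical and true kernel means has bounded differences, and applies the inequality of McDiarmid (1989). That inequality is in turn proved by building a Doob martingale, bounding the conditional ranges of its increments, and running the argument of Hoeffding (1963) on them. The result is concentration around the *expected* distance, so one also bounds this expectation by a variance computation; see Tolstikhin, Sriperumbudur, and Muandet (2017, Prop. A.1) and the account in Wolfer and Alquier (2022). For $u\ge 1/2$ the outcome is

$$\exp\left(-u+\sqrt{2u}-\tfrac12\right). \tag{1}$$

A last step absorbs the square root to reach $2e^{-u/2}$. For large $u$, (1) does not give $2e^{-u}$.

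Our proof keeps only Hoeffding's argument, and runs it directly on the partial sums. One convexity step replaces a bounded random vector by a biased coin. We repeat this step $m$ times and apply Markov's inequality. The bounded differences, the Doob martingale, the variance computation and the absorption step all disappear.

The ingredients have a history. The potential $\cosh\|\cdot\|$ comes from Pinelis and Sakhanenko (1985) and Pinelis (1994). Theorem 3.5 of the latter is the closest concentration inequality; see Juškevičius and Šileikis (2026) for a recent derivation. It is stated for centered increments, and centering can double the bound on their norms, so a direct application gives only $2e^{-u/4}$. The pointwise inequality in our convexity step appears in online learning as the 'parallel adversary' of McMahan and Orabona (2014, Sec. 4.2), and the estimate for a biased coin is Hoeffding's. What we add is the order of operations: we pass to the coin *before* centering. Its bias is then a projection of the mean vector, and centering costs nothing.

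## Background

Let $\Omega$ be a measurable space of outcomes. Let $K:\Omega\times\Omega\to\mathbb R$ be a measurable, symmetric, positive definite (p.d.) kernel, where singular Gram matrices are allowed. We assume throughout that $K(\omega,\omega)\le\kappa$ for all $\omega$, with $\kappa>0$.

The kernel has a reproducing kernel Hilbert space $\mathcal H_K$. Its feature map $\phi(x)=K(x,\cdot)$ satisfies $\langle\phi(x),\phi(x')\rangle=K(x,x')$, so $\|\phi(x)\|\le\sqrt\kappa$. The mean of a bounded random vector $U$ is defined by $\langle h,\mathbb EU\rangle=\mathbb E\langle h,U\rangle$ for all $h$. For a probability measure $P$ on $\Omega$, the agent's belief, we write $\mu=\mathbb E_{x\sim P}\,\phi(x)$.

**Def. 1** (Kernel and sample scores)**.** *At outcome $\omega$, the* kernel score *of $P$ and the* sample score *of $X=(x_1,\dots,x_m)$ are*

$$S_K(P,\omega)=\mathbb E_{x\sim P}K(x,\omega)-\tfrac12\mathbb E_{x,x'\sim P}K(x,x'),$$

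$$\hat S_K(X,\omega)=\frac1m\sum_{i=1}^mK(x_i,\omega)-\frac1{2m^2}\sum_{i,j=1}^mK(x_i,x_j).$$

Writing $P$ in place of $\omega$ denotes the expectation over $\omega\sim P$. With $\hat\mu=\frac1m\sum_i\phi(x_i)$ we have $S_K(P,P)=\frac12\|\mu\|^2$ and $\hat S_K(X,P)=\langle\hat\mu,\mu\rangle-\frac12\|\hat\mu\|^2$. As in the source, the *loss* from reporting $X$ is therefore

$$L(X)=S_K(P,P)-\hat S_K(X,P)=\tfrac12\|\hat\mu-\mu\|^2. \tag{2}$$

## Theory

In this section we prove the convergence theorem, and then compare it with the printed statement.

### Convergence

The following lemma bounds the effect of replacing one random vector by its mean. The vector need not be centered.

**Lem. 1.** *Let $U$ be a random vector in a real Hilbert space with $\|U\|\le r$, where $r>0$. For every fixed vector $y$,*

$$\mathbb E\cosh\|y+U\|\le e^{r^2/2}\cosh\|y+\mathbb EU\|.$$

*Proof.* We may assume that the space is nonzero, and write $y=av$ with $a\ge0$ and $\|v\|=1$. Put $s=\langle v,U\rangle/r\in[-1,1]$ and $\theta=\mathbb Es$. Then

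$$\|y+U\|^2\le a^2+2ars+r^2=\tfrac{1+s}2(a+r)^2+\tfrac{1-s}2(a-r)^2.$$

The function $\cosh\sqrt t=\sum_{k\ge0}t^k/(2k)!$ is increasing and convex on $[0,\infty)$. Applying it and taking expectations gives

$$\begin{aligned}\mathbb E\cosh\|y+U\|&\le\tfrac{1+\theta}2\cosh(a+r)+\tfrac{1-\theta}2\cosh(a-r)\\&=\tfrac12\left(e^af(r)+e^{-a}f(-r)\right),\end{aligned} \tag{3}$$

where $f(t)=\frac{1+\theta}2e^t+\frac{1-\theta}2e^{-t}>0$. Since $f''=f$, we have $(\log f)''=1-(f'/f)^2\le1$. Together with $f(0)=1$ and $f'(0)=\theta$, this gives $f(t)\le e^{\theta t+t^2/2}$ for all real $t$. Hence the right side of (3) is at most $e^{r^2/2}\cosh(a+\theta r)$. Finally, $|a+\theta r|=|\langle v,y+\mathbb EU\rangle|\le\|y+\mathbb EU\|$. □

The theorem follows by using the lemma once for each reported point.

**Thm. 1.** *Let $K$ be a p.d. kernel with $K(\omega,\omega)\le\kappa$ for all $\omega$. For any probability measure $P$, any $m\ge1$ and any $\epsilon>0$, a sample $X\sim P^m$ satisfies*

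$$\Pr\left[S_K(P,P)-\hat S_K(X,P)>\epsilon\right]\le2\exp(-m\epsilon/\kappa).$$

*Proof.* Let $\lambda=\sqrt{2\epsilon}/\kappa$ and $Z_k=\lambda\sum_{i\le k}(\phi(x_i)-\mu)$, with $Z_0=0$. Hold $x_1,\dots,x_{k-1}$ fixed and apply Lem. 1 with $y=Z_{k-1}-\lambda\mu$, $U=\lambda\phi(x_k)$ and $r^2=\lambda^2\kappa=2\epsilon/\kappa$. Averaging over $x_1,\dots,x_{k-1}$ gives

$$\mathbb E\cosh\|Z_k\|\le e^{\epsilon/\kappa}\,\mathbb E\cosh\|Z_{k-1}\|.$$

Thus $\mathbb E\cosh\|Z_m\|\le e^{u}$, where $u=m\epsilon/\kappa$. By (2), $L(X)>\epsilon$ exactly when $\|Z_m\|>\lambda m\sqrt{2\epsilon}=2u$. By Markov's inequality this has probability at most $e^u/\cosh(2u)\le2e^{-u}$. □

This completes the proof of convergence. It also proves Lemma 2 of the source with its stated constants. The squared maximum mean discrepancy over the unit ball of $\mathcal H_K$ is $\|\hat\mu-\mu\|^2=2L(X)$, and so it exceeds $\epsilon$ with probability at most $2\exp(-m\epsilon/2\kappa)$.

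### The Leading Factor

The missing factor of 2 in the source's Theorem 1 appears to be a misprint, since both applications of that theorem restore it. The next result, which Thm. 1 does not depend on, addresses the statement as printed.

**Prop. 1.** *In the setting of Thm. 1, let $u=m\epsilon/\kappa$. The bound $\Pr[L(X)>\epsilon]\le e^{-u/2}$ holds whenever $u\ge0.72$. For every $m$ and every $0<u<1/2$, it fails for some $K$ and $P$.*

*Proof.* If $u\ge2\log2$, then $2e^{-u}\le e^{-u/2}$ and Thm. 1 applies.

Suppose that $0.72\le u\le2\log2$. By (2) and independence,

$$\mathbb EL(X)=\frac{\mathbb E\|\phi(x_1)\|^2-\|\mu\|^2}{2m}\le\frac{\kappa}{2m},$$

so Markov's inequality gives the bound $1/(2u)$. This is at most $e^{-u/2}$, because $2ue^{-u/2}$ is increasing on $[0,2]$ and exceeds 1 at $u=0.72$.

For the failure, let $P$ be uniform on $\{1,\dots,N\}$ and let $K(x,x')=\mathbb I[x=x']$, with $\kappa=1$. If outcome $j$ occurs $n_j$ times in $X$, then $\sum_jn_j^2\ge m$, and so

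$$L(X)=\frac12\left(\sum_j\frac{n_j^2}{m^2}-\frac1N\right)\ge\frac1{2m}-\frac1{2N}.$$

When $u<1/2$ and $N$ is large, this exceeds $\epsilon=u/m$ for every sample. The probability is then 1. □

The counterexample lies within the source's setting, which allows finite outcome spaces with the counting measure. Its kernel is strictly positive definite, is universal, and integrates to 1. We do not decide the printed bound for $1/2\le u<0.72$, which corresponds to failure probabilities between about 0.70 and 0.78. Thm. 1 holds there as it does for every $u$.

## Discussion

In this paper we have proved convergence of the sample score by the same steps that prove its simplest special case. For $\Omega=[-1,1]$ and $K(x,x')=xx'$, Thm. 1 is Hoeffding's two-sided inequality for i.i.d. variables, with the same constants. The classical proof of that inequality consists of a convexity step, the estimate on $f$, a product over the sample and Markov's inequality. The general case adds only the expansion of $\|y+U\|^2$ and the Cauchy–Schwarz inequality.

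The incentive results of Zawadzki and Lahaie (2015) follow with half as many samples. Suppose that each reported point costs $\tau>0$. By (2) every report $Y$ has $L(Y)\ge0$, so switching from $X$ to $Y$ gains at most $L(X)-\tau(|Y|-m)$. If $m\ge(\kappa/\tau)\log(2/\delta)$, then Thm. 1 gives $L(X)\le\tau$ with probability at least $1-\delta$. In that event no longer report does better than $X$, and no report of the same length gains more than $\tau$.

Like the original theorem, our bound uses nothing about the kernel or the belief except $\kappa$. Further information, such as a small variance of $\phi(x)$, can give better bounds (Wolfer and Alquier 2022).
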